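# SHARP UNIFORM RATES FOR THE LEAST SQUARES ESTIMATOR: MIS-SPECIFIED MULTIVARIATE ISOTONIC REGRESSION WITH DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study isotonic least squares on a regular grid with of order $N$ points on each of $d\ge2$ axes, when the regression function need not be monotone. Suppose that this function is Lipschitz, and that the errors are centred, β-mixing along the diagonals of the grid, and satisfy Rio's moment-mixing condition of order $p>1$. Away from the boundary, the uniform distance from the estimator to the best monotone approximation is then almost surely $o(N^{-(p-1)/(2p+d-1)})$ if $p<d+2$, and $O((\log^2N/N)^{1/3})$ if $p\ge d+2$. Neither rate can be improved under these assumptions. For continuous regression functions, we also prove locally uniform consistency for all centred, integrable, stationary ergodic errors. If Rio's condition holds with some $p>2$ along the axes, consistency extends to the closed cube minus neighbourhoods of two vertices.

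## 1. INTRODUCTION

Isotonic least squares needs no tuning parameter, and it is often applied when monotonicity is only an approximation and the observations are dependent. Its natural target is then the monotone function $m^*$ closest in $L^2$ to the regression function $m$.

Bagchi and Dhar [1] studied the least squares estimator of multivariate isotonic regression (LSEMIR) in this situation. Their main result, Theorem 2.4, asserts almost sure uniform convergence to $m^*$ on $(0,1)^d$, for continuously differentiable $m$ and stationary β-mixing errors with at least two moments. It gives no rate. This article determines how fast the convergence is, under weaker assumptions on $m$ and on the errors, and on which part of the cube it holds.

### 1.1. Literature Review and Major Contribution

Consistency in correctly specified multivariate models goes back to [8] and [4]. Bounds on the global squared error were obtained in [3] and [7]. The block estimators of [6] and [5] have good rates, in [6] also for dependent data, but they differ from the LSEMIR. Uniform rates are given in [15] for univariate isotonic regression, and in [10] for Lipschitz and other least squares estimators with independent sub-Gaussian errors. Continuity and grid approximation of $m^*$ are treated in [13]. We know of no earlier uniform rate for the LSEMIR with mixing errors in a mis-specified model.

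For grids whose sides are all of order $N$, we prove the following.

1. Theorem 2.2 gives almost sure uniform rates for Lipschitz $m$. It requires no stationarity, and no restriction on the dependence between different diagonals. Theorem 2.3 gives the lower bounds.
2. Under the geometric mixing hypothesis of [1], the rate on compact subsets of $(0,1)^d$ is $o((\log N/N)^{1/(d+3)})$, and this cannot be improved. Under their polynomial mixing hypothesis, we find the exact worst-case exponent (Corollary 2.4).
3. For locally uniform consistency, continuity of $m$ and centred, integrable, stationary ergodic errors suffice. Under the polynomial hypothesis of [1], convergence is also uniform on the boundary, away from two vertices (Theorem 2.5).

These two vertices must be avoided. The supremum over all of $(0,1)^d$ that appears in [1] need not tend to zero (Remark 2.6). We use no result of [1].

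### 1.2. Mathematical Challenges

The first difficulty is mis-specification. When $m$ is monotone, one localizes the min-max formula by choosing an orthant, on which $m$ is bounded by its value at the corner. In general, the average of $m$ over such a set need not be comparable with $m^*$. We use translates of a level set of the noiseless fit instead.

The second difficulty is that the resulting sets can be long and thin, so the errors need not average out over them. We show that a large estimation error forces their size to grow geometrically as the translation decreases, until it exceeds the size of the grid. This argument only involves sums of errors along diagonals.

The third difficulty is sharpness. The mixing coefficients of [1] allow strong dependence between incomparable design points. We exploit this by building stationary fields whose large values occur in thin slabs.

### 1.3. Organization of the Article

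Section 2 contains the model, the assumptions and the results. Section 3 discusses their scope. Section 4 contains the proofs, with two auxiliary lemmas at its end.

## 2. MODEL AND MAIN RESULT

### 2.1. Model and Its Estimator

Fix $d\ge2$ and $\Lambda\ge1$. For each $N\ge2$, consider one grid
$$G=\prod_{l=1}^d\{1,\dots,n_l\},\qquad N\le n_l\le\Lambda N,\qquad n=|G|.\tag{2.1}$$
The design points are $x_i=((i_l-1)/(n_l-1))_{l\le d}$, and we observe
$$y_i=m(x_i)+\epsilon_i,\qquad i\in G.$$
The random field $(\epsilon_i)_{i\in\mathbb Z^d}$ does not depend on $N$. Vectors are ordered coordinatewise, $e_1,\dots,e_d$ are the unit vectors, and $\mathbf 1=(1,\dots,1)$.

The estimator $\widehat m_n$ is any non-decreasing function $g$ on $[0,1]^d$ that minimizes $\sum_{i\in G}(y_i-g(x_i))^2$. Its values at the design points are unique. Our results hold for every monotone interpolation of these values.

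### 2.2. Basic Concepts

Let $m^*$ be the projection of $m$ in $L^2([0,1]^d)$ onto the closed convex cone of non-decreasing functions. Throughout, $m$ is continuous, and we use the continuous version of $m^*$ (Lemma 4.5). For $K\subset[0,1]^d$, put
$$\Delta_N(K)=\sup_{x\in K}|\widehat m_n(x)-m^*(x)|.$$

**Example.** Even for polynomial $m$, the target need not be differentiable. If $m=3x_1^2+3x_2^2-4x_1x_2$, then $m^*=2\max(x_1,x_2)^2$. Indeed, on $\{x_2<x_1\}$ the difference of these functions is the $x_2$-derivative of $x_2(x_1-x_2)^2$, which is non-negative and vanishes at both ends of each vertical segment. By this and symmetry, the difference has non-positive inner product with every non-decreasing function and is orthogonal to $2\max(x_1,x_2)^2$.

### 2.3. Dependence Structure: β-mixing

Let $\beta(\mathcal A,\mathcal B)$ denote the coefficient of absolute regularity of two σ-fields. For $\mathbf k\in\{0,1,\dots\}^d$, the coefficients used in [1] are
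$$\beta_{\mathbf k}=\sup_{z\in\mathbb Z^d}\beta\big(\sigma(\epsilon_i:i\le z-\mathbf k),\ \sigma(\epsilon_i:i\ge z)\big).$$
We read the assumptions of [1] as follows, taking stationarity in the strict sense.

**(C1)** $m$ is continuously differentiable on $[0,1]^d$.

**(C2)** The errors are stationary and centred, and one of the following holds.

- (a) $E\epsilon_0^2<\infty$ and $\beta_{\mathbf k}\le C\theta^{|\mathbf k|_1}$ for some $\theta\in(0,1)$.
- (b) $E|\epsilon_0|^s<\infty$ and $\beta_{\mathbf k}\le C\prod_l(1+k_l)^{-\gamma}$ for some $s>2$ and $\gamma>s/(s-2)$.

We need only a one-dimensional condition, of the type developed by Rio [11].

**Definition 2.1.** Let $p>1$, $q\ge0$ and $e\in\{\mathbf 1,e_1,\dots,e_d\}$. The errors satisfy $\mathrm R(p,q)$ *in direction* $e$ if they are centred and there are a non-increasing function $Q:(0,1)\to[0,\infty)$ and numbers $1=\beta(0)\ge\beta(1)\ge\cdots\to0$ such that, for all $i$, $w$ and $k$,
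$$P(|\epsilon_i|>Q(w))\le w,\qquad \beta\big(\sigma(\epsilon_{i+te}:t\le0),\sigma(\epsilon_{i+te}:t\ge k)\big)\le\beta(k),$$
and
$$\int_0^1\frac{Q(w)R(w)^{p-1}}{\log^q(\mathrm e+R(w))}\,dw<\infty.\tag{2.2}$$
Here $R=\beta^{-1}Q$ and $\beta^{-1}(w)=\min\{k\ge1:\beta(k)\le w\}$.

Rio's condition of order $p$ is the case $q=0$. Since $Q\le R$, (2.2) implies $\int QR^{p'-1}<\infty$ for $1\le p'<p$. For centred, identically distributed errors, we have three standard cases.

- **Independence along lines**, with $E|\epsilon_0|^p<\infty$, gives $\mathrm R(p,0)$.
- **Geometric mixing**, with $E|\epsilon_0|^p<\infty$, gives $\mathrm R(p,p-1)$. To see this, choose $Q\in L^p$ with $Q(w)\ge w^{-1/(2p)}$. Then $\beta^{-1}(w)\le C\log(\mathrm e/w)\le C'\log(\mathrm e+R(w))$.
- **Polynomial mixing**, $\beta(k)=\min(1,Ck^{-\alpha})$, with $E|\epsilon_0|^s<\infty$ and $s>1$, gives $\mathrm R(p,1)$ for
$$p=p(s,\alpha):=\frac{s(\alpha+1)}{\alpha+s}.$$
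To see this, choose $Q\in L^s$ with $Q\ge1$. Since $(p-1)/\alpha=1-p/s$, the integrand in (2.2) is at most $CQ(w)^pw^{p/s-1}/\log(\mathrm e/w)$, which is integrable by Hölder's inequality.

### 2.4. Almost Sure Convergence: Rates and Characterization

Define
$$r_N(p,q)=\Big(\frac{\log^qN}{N^{p-1}}\Big)^{1/(2p+d-1)}.$$

**Theorem 2.2.** *Let $m$ be Lipschitz.*

*(i) Suppose that the errors satisfy $\mathrm R(p,q)$ in direction $\mathbf 1$, where $1<p<d+2$ and $q\ge0$. Then, with $r_N=r_N(p,q)$,*
$$\Delta_N([r_N,1-r_N]^d)=o(r_N)\quad\text{almost surely}.$$

*(ii) Suppose that the errors satisfy $\mathrm R(d+2,0)$ in direction $\mathbf 1$. Then, with $r_N=(\log^2N/N)^{1/3}$,*
$$\Delta_N([r_N,1-r_N]^d)=O(r_N)\quad\text{almost surely}.$$

The lower bounds already hold in correctly specified models.

**Theorem 2.3.** *Let $n_1=\dots=n_d=N$ and $K_0=[1/8,7/8]^d$.*

*(i) Let $m(x)=x_1+\dots+x_d$, let $1<p<d+2$, and let $0<\eta_N\to0$. In each of the following cases, there is a centred stationary field with the listed properties such that*
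$$\limsup_{N\to\infty}\frac{\Delta_N(K_0)}{\eta_Nr_N}=\infty\quad\text{almost surely}.$$

- *(a) $E|\epsilon_0|^p<\infty$ and $\beta_{\mathbf k}=0$ for $\mathbf k\ne0$, with $r_N=r_N(p,0)$.*
- *(b) $E|\epsilon_0|^p<\infty$ and $\beta_{\mathbf k}\le2\exp(-|\mathbf k|_1)$, with $r_N=r_N(p,p-1)$.*
- *(c) $E|\epsilon_0|^s<\infty$ and $\beta_{\mathbf k}\le C(1+|\mathbf k|_1)^{-\alpha}$, with $r_N=r_N(p,0)$. Here $s>1$ and $\alpha>0$ are any numbers with $p(s,\alpha)=p$.*

*(ii) For the same $m$, there is a centred stationary Gaussian field with $\beta_{\mathbf k}=0$ for $\mathbf k\ne0$ such that, almost surely, $\Delta_N(K_0)\ge\frac1{10}(\log N/N)^{1/3}$ for all large $N$.*

*(iii) Let $m(x)=\max(x_1,x_2)$. There is a field whose entries are standard normal or zero, and independent along each diagonal, such that*
$$\limsup_{N\to\infty}\frac{\Delta_N(K_0)}{(\log^2N/N)^{1/3}}\ge\frac1{20}\quad\text{almost surely}.$$

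**Corollary 2.4.** *Assume (C1), and let $K\subset(0,1)^d$ be compact.*

*(a) Under (C2)(a), $\Delta_N(K)=o((\log N/N)^{1/(d+3)})$ almost surely. No deterministic rate of smaller order holds for all such models.*

*(b) Under (C2)(b), put $p=s(d\gamma+1)/(d\gamma+s)$. Then $\Delta_N(K)\le N^{-\kappa+o(1)}$ almost surely, where*
$$\kappa=\min\Big\{\frac{p-1}{2p+d-1},\ \frac13\Big\}.$$
*For each $s$ and $\gamma$, no larger exponent holds for all such models.*

*Proof.* In direction $\mathbf 1$, (C2)(a) gives $\mathrm R(2,1)$, and (C2)(b) gives $\mathrm R(p',0)$ for every $p'\in(1,p)$. Theorem 2.2 yields the upper bounds. Sharpness in (a) is Theorem 2.3(i)(b) with $p=2$. In (b), it follows from Theorem 2.3(i)(c) with $\alpha=d\gamma$ if $p<d+2$, and from Theorem 2.3(ii) otherwise. □

Consistency alone requires less, and it can extend to the boundary.

**Theorem 2.5.** *Let $m$ be continuous.*

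*(i) Let the errors be stationary and integrable. Put $\mu=E(\epsilon_0\mid\mathcal I)$, where $\mathcal I$ is the σ-field of shift-invariant events. Almost surely, $\widehat m_n\to m^*+\mu$ uniformly on compact subsets of $(0,1)^d$. In particular, locally uniform strong consistency holds if and only if $\mu=0$ almost surely. If $E|\epsilon_0|\log^{d-1}(\mathrm e+|\epsilon_0|)<\infty$, the convergence holds as $\min_ln_l\to\infty$, without the restriction in (2.1).*

*(ii) Suppose that the errors satisfy $\mathrm R(p,0)$, for some $p>2$, in each of the directions $e_1,\dots,e_d$. Almost surely, $\Delta_N(K)\to0$ for every compact $K\subset[0,1]^d\setminus\{\mathbf 0,\mathbf 1\}$.*

Under (C2) the diagonal shift is mixing, so part (i) applies with $\mu=0$ and grids of any shape. Under (C2)(b), part (ii) also applies, because $\gamma>s/(s-2)$ is equivalent to $p(s,\gamma)>2$.

**Remark 2.6.** The two vertices are excluded because of the familiar spiking effect (see [14]). Take $m=0$, $n_l=N$ and independent standard normal errors. By Lemma 4.1, the fitted value at the interior index $(N-1)\mathbf 1$ is at least $\min\{\epsilon_i:i\in\{N-1,N\}^d\}$. For even $N$, these minima are independent and identically distributed, with support unbounded above. Hence $\limsup_N\Delta_N((0,1)^d)=\infty$ almost surely. Thus Theorem 2.4 of [1] fails as printed. Theorem 2.5 contains its correct local form.

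## 3. CONCLUDING REMARKS

Under the assumptions of Theorem 2.2 with $q=0$, mis-specification does not change the worst-case uniform rate. Below $p=d+2$, that rate is determined by rare clusters of large errors. From $p=d+2$ on, it is determined by Gaussian fluctuations.

Sharpness here refers to the stated classes of dependent errors. We do not claim that these rates are optimal for fully independent errors.

Two questions remain open. First, under (C2)(b) we have found the exponent but not the exact logarithmic factor. When $p>d+2$, its power lies between $1/3$ and $2/3$; the field in Theorem 2.3(iii) does not satisfy (C2). Second, Theorem 2.5(ii) does not cover (C2)(a) with only two moments.

## 4. TECHNICAL DETAILS AND PROOFS

Write $f_i=m(x_i)$. Let $u$ and $v$ be the isotonic least squares fits on $G$ to $f$ and $y$, respectively, so that $v_i=\widehat m_n(x_i)$. Let $\omega$ be the modulus of continuity of $m$ for the norm $|\cdot|_\infty$. Constants $c,C>0$ may change from line to line.

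For a finite set $A$, put $\epsilon(A)=\sum_{i\in A}\epsilon_i$. A *diagonal* is a lattice line in direction $\mathbf 1$, and a *row* is one in direction $e_1$. For a segment $B$ of a line, let
$$M(B)=\max\{|\epsilon(I)|:I\text{ is a subsegment of }B\}.$$

Each $x\in[0,1]^d$ lies between design points $x_{i^-}\le x\le x_{i^+}$ at distance at most $1/(N-1)$ from it. By monotonicity and Lemma 4.5,
$$|\widehat m_n(x)-m^*(x)|\le\max\{v_{i^+}-u_{i^+},\ u_{i^-}-v_{i^-}\}+(d+1)\,\omega\Big(\frac1{N-1}\Big).\tag{4.1}$$
It therefore suffices to compare $v$ with $u$. Bounds on $u-v$ follow from those on $v-u$ by reflecting the grid and changing the sign of the data.

### 4.1. Geometric Characterization of the Estimator

A set $U\subset G$ is *upper* if $i\in U$ and $i\le i'\in G$ imply $i'\in U$. *Lower* sets are the complements of upper sets. A set $A$ is *order-convex* if $i\le i'\le i''$ and $i,i''\in A$ imply $i'\in A$. The intersection of an upper and a lower set is order-convex, so it meets every row and every diagonal in a segment.

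The first lemma is classical [12].

**Lemma 4.1.** *For every upper set $U$, lower set $L$ and real $s,t$,*
$$\sum_{i\in U,\ v_i\le s}(y_i-s)\le0,\qquad\sum_{i\in L,\ v_i\ge t}(y_i-t)\ge0.$$
*The same holds with $(f,u)$ in place of $(y,v)$.*

*Proof.* Let $F=U\cap\{v=a\}$. For small $\eta>0$, the vector $v+\eta1_F$ is non-decreasing, so optimality gives $\sum_F(y_i-a)\le0$. Sum over the values $a\le s$ of $v$. The second inequality is symmetric. □

**Lemma 4.2.** *Let $z\ge0$ be an integer vector, let $s,t\in\mathbb R$, and put*
$$A(z;s,t)=\{i\in G:\ v_i\ge t,\ i+z\in G,\ u_{i+z}\le s\}.$$
*Then $A=A(z;s,t)$ is the intersection of an upper and a lower set, and*
$$\Big(t-s-\omega\Big(\frac{|z|_\infty}{N-1}\Big)\Big)|A|\le\epsilon(A).$$

*Proof.* The set $\{i\in G:i+z\in G,\ u_{i+z}\le s\}$ is lower. Lemma 4.1 therefore gives $t|A|\le\sum_Af_i+\epsilon(A)$.

Next, $A+z$ is the intersection of $\{u\le s\}$ with the upper set $(\{v\ge t\}+z)\cap G$. Hence $\sum_Af_{i+z}\le s|A|$. Finally, $f_i\le f_{i+z}+\omega(|z|_\infty/(N-1))$ on $A$. □

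### 4.2. Proof of Theorem 2.2

#### 4.2.1. Outline of the Proof

For each $\ell\ge1$, fix a partition of every diagonal of $\mathbb Z^d$ into segments of $\ell$ points, called $\ell$-blocks. Given a finite set $\Gamma\supset G$, define
$$\mathcal E(\ell,\delta)=\sum_B\big(M(B)-\delta\ell\big)_+,$$
where the sum is over the $\ell$-blocks that meet $\Gamma$. We first bound the estimation error deterministically in terms of $\mathcal E$. We then control $\mathcal E$ by a one-dimensional inequality (Lemma 4.6). Only the expectation of $\mathcal E$ is needed, so dependence between diagonals plays no role.

#### 4.2.2. A Deterministic Bound

**Proposition 4.3.** *Let $\delta>0$, and let $H,J,\ell_0,\dots,\ell_{J-1}$ be positive integers with $4^J>n$ and $\sum_k\ell_k\le H$. Suppose that*
$$\mathcal E(\ell_k,\delta)\le4^k\delta H^d,\qquad0\le k<J.\tag{4.2}$$
*If $i\in G$ and $i+2H\mathbf 1\in G$, then*
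$$v_i-u_i\le(d+1)\,\omega\Big(\frac{2H}{N-1}\Big)+8\delta.$$
*If $i\in G$ and $i-2H\mathbf 1\in G$, the same bound holds for $u_i-v_i$.*

*Proof.* By reflection, it suffices to prove the first assertion. Suppose that it fails at $i$. Put $t=v_i$, $s=u_{i+2H\mathbf 1}$ and $A_\tau=A(\tau\mathbf 1;s,t)$ for $0\le\tau\le H$. Lemmas 4.2 and 4.5 give
$$8\delta|A_\tau|\le\epsilon(A_\tau).\tag{4.3}$$
The set $A_H$ contains the box $[i,i+H\mathbf 1]$, so $|A_H|\ge H^d$.

Let $D_\tau$ be the number of diagonals that meet $A_\tau$, and let $\ell\le\tau$. On each of these diagonals, $A_{\tau-\ell}$ contains the segment belonging to $A_\tau$ and the next $\ell$ points. Thus
$$|A_{\tau-\ell}|\ge|A_\tau|+\ell D_\tau.\tag{4.4}$$
A diagonal segment $I$ meets at most $|I|/\ell+2$ of the $\ell$-blocks. Therefore
$$\epsilon(A_\tau)\le\delta|A_\tau|+2\delta\ell D_\tau+\mathcal E(\ell,\delta).\tag{4.5}$$

Set $\tau_0=H$ and $\tau_{k+1}=\tau_k-\ell_k\ge0$. Suppose that $|A_{\tau_k}|\ge4^kH^d$. Then (4.2), (4.3) and (4.5) imply $\ell_kD_{\tau_k}\ge3|A_{\tau_k}|$. By (4.4), $|A_{\tau_{k+1}}|\ge4^{k+1}H^d$. Induction gives $|A_{\tau_J}|>n$, which is impossible. □

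#### 4.2.3. Final Part

**Step 1: reduction to a series.** We treat all $N\in[\bar N,2\bar N)$ together, where $\bar N=2^\nu$ and $\nu$ is large. Fix $\eta\in(0,1/4]$, and set
$$\Gamma=[1,2\Lambda\bar N]^d\cap\mathbb Z^d,\qquad h=r_{\bar N},\qquad H=\lfloor\eta h\bar N\rfloor,\qquad J=\lceil d\log(2\Lambda\bar N)\rceil.$$
Then $4^J>n$. Since $Nr_N$ increases to infinity, we have $h\le2r_N$ and $2H\le Nr_N/2$. Hence, whenever the hypotheses of Proposition 4.3 hold, (4.1) gives
$$\Delta_N([r_N,1-r_N]^d)\le C_d\operatorname{Lip}(m)\,(\eta h+N^{-1})+8\delta.\tag{4.6}$$

Define
$$\Psi(b)=\int_0^1Q\,1\{R>b\},\qquad V(b)=\int_0^1Q\min(R,b).$$
For $\ell\le H$, at most $C\bar N^d/\ell$ of the $\ell$-blocks meet $\Gamma$. Let $\rho\ge1$, let $\delta$ be a fixed multiple of $h$, and put $b_k=\delta\ell_k/(20\rho)$. Lemma 4.6 and Markov's inequality give
$$P\big(\mathcal E(\ell_k,\delta)>4^k\delta H^d\big)\le\frac{C}{4^kh^{d+1}}\Big[\Psi(b_k)+b_k\Big(1+\frac{\rho b_k^2}{\ell_kV(b_k)}\Big)^{-\rho}\Big].\tag{4.7}$$
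We will choose the parameters so that (4.7) is summable over $\nu$ and $k<J$. By the Borel–Cantelli lemma, (4.6) then holds almost surely for all large $N$.

The following observation handles the terms involving $\Psi$. Let $g(x)=x^{p-1}\log^{-q}(\mathrm e+x)$, and let $a_\nu>0$ be such that $a_{\nu+1}/a_\nu$ converges to a number greater than one. Then $\sum_{\nu:a_\nu<x}g(a_\nu)\le Cg(x)$. By Fubini's theorem and (2.2), for $0<\lambda\le1$,
$$\sum_\nu g(a_\nu)\Psi(\lambda a_\nu)\le C\int_0^1Q\,g(R/\lambda)\le C\lambda^{1-p}.\tag{4.8}$$

**Step 2: part (i).** Take $\delta=\eta h$, let $\rho$ be a large constant, and put
$$\ell_k=\Big\lfloor\frac H2\max\Big\{(1-2^{-1/p})2^{-k/p},\ \frac1J\Big\}\Big\rfloor.$$
For large $\nu$, these integers are positive and their sum is at most $H$. Let $a_\nu=h^2\bar N$. Then
$$\frac{a_{\nu+1}}{a_\nu}\to2^{(d+1)/(2p+d-1)},\qquad h^{-d-1}=\frac{a_\nu^{p-1}}{\log^q\bar N}\le Cg(a_\nu),\qquad c2^{-k/p}a_\nu\le b_k\le a_\nu.$$
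By (4.8), the first terms in (4.7) sum to at most $C\sum_k4^{-k}2^k<\infty$.

For the second terms, observe that
$$\frac{\rho b_k^2}{\ell_kV(b_k)}\ge\frac{c\,h^3\bar N}{\rho\,\nu\,V(a_\nu)}.$$
We claim that $h^3\bar N/V(a_\nu)$ is at least a positive power of $\bar N$. If $p>2$, then $V$ is bounded, and the claim holds because $p<d+2$ means $(p-1)/(2p+d-1)<1/3$. If $p\le2$, then $V(a)\le a^{2-p'}\int QR^{p'-1}$ for $1<p'<p$. Consequently
$$\frac{h^3\bar N}{V(a_\nu)}\ge c\,h\,a_\nu^{p'-1}\ge c\,h^{-d}a_\nu^{p'-p},$$
and the claim follows on taking $p'$ close to $p$.

The factor $h^{-d-1}b_k$ grows at most polynomially in $\bar N$. So the second terms are summable when $\rho$ is large enough. By (4.6), the upper limit of $\Delta_N([r_N,1-r_N]^d)/r_N$ is almost surely at most $C\eta$, with $C$ independent of $\eta$. Letting $\eta\to0$ along a sequence proves (i).

**Step 3: part (ii).** Take $\eta=1/4$, $\ell_k=\lfloor H/J\rfloor$, $\rho=\log\bar N$ and $\delta=Dh$, where $D$ is a large constant. Since $h^3\bar N=\log^2\bar N$,
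$$b_k\asymp D/h,\qquad\rho b_k^2/\ell_k\asymp D^2,$$
with implied constants independent of $D$. The first terms in (4.7) are summable by (4.8) with $p=d+2$, $q=0$ and $a_\nu=1/h$. Since $V$ is bounded, the second terms are at most $C4^{-k}\bar N^{d+2}(1+cD^2)^{-\log\bar N}$, with $c$ independent of $D$. They are summable for large $D$, and (4.6) proves (ii). □

### 4.3. Proof of Theorem 2.3

In this subsection $m$ is non-decreasing, so $m^*=m$. Write $\Sigma(i)=i_1+\dots+i_d$. For integers $1\le k\le H$, define the slab
$$S=\{i\in\mathbb Z^d:\ 0\le\Sigma(i)<k,\ \ 0\le i_l<H\text{ for }l\ge2\}.$$
It is order-convex, lies in $[-dH,H]^d$, and has $kH^{d-1}$ points. Let $B_z=z+[-5dH,5dH]^d$. Call $z\in G$ *central* if $x_z\in[1/4,3/4]^d$.

**Lemma 4.4.** *Let $m(x)=\sum_lx_l$, $h>0$ and $H=\lceil hN\rceil$, and assume $5dH\le(N-1)/8$. If $\Delta_N(K_0)\le h$, then for each central $z$ there is an order-convex set $A$ with*
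$$z+S\subset A\subset B_z\cap\{0\le\Sigma-\Sigma(z)<4H\},\qquad\epsilon(A)\le3h|A|.$$

*Proof.* On $B_z$ we have $|v-f|\le h$. Hence $t:=\max_{z+S}v\le f_z+3h$. Let $U$ be the upper set generated by $z+S$, and put $A=U\cap\{v\le t\}$.

Every point of $U$ with $\Sigma\le\Sigma(z)+4H$ belongs to $B_z$. At those with $\Sigma=\Sigma(z)+4H$, we have $v\ge f_z+4H/(N-1)-h>t$. Every point of $U$ with larger $\Sigma$ lies above one of them. This proves the inclusions. Finally, $f\ge f_z$ on $A$, and Lemma 4.1 gives $\epsilon(A)\le(t-f_z)|A|$. □

#### 4.3.1. Proof of Part (i)

**Step 1: construction.** In cases (a) and (b), put $s=p$. We choose integers $N_1<N_2<\cdots$ recursively, each sufficiently large. In particular, we require $\eta_{N_j}\le4^{-j}$. At stage $j$, write
$$N=N_j,\qquad r=r_N,\qquad h=2^{-j}r,\qquad H=\lceil hN\rceil.$$
Define the thickness $k=k_j$ by
$$\text{(a) }k=1,\qquad\text{(b) }k=\lfloor\log N\rfloor,\qquad\text{(c) }k=\lfloor(Nr^{1-d})^{1/(\alpha+1)}\rfloor.$$
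In all three cases, for large $N$,
$$k\le H,\qquad r^{2s+d-1}N^{s-1}\le Ck^{s-1}.\tag{4.9}$$
For (a) and (b), this is immediate. For (c), use $Nr^{1-d}=(r^2N)^p$, $p<\alpha+1$ and $s/p-1=(s-1)/(\alpha+1)$.

Let $S_j$ be the slab with parameters $k$ and $H$. Let $\zeta_{j,z}$, for $j\ge1$ and $z\in\mathbb Z^d$, be independent variables that take each of the values $\pm1$ with probability $j/(2N_j^d)$ and are zero otherwise. Put
$$\epsilon_i=\sum_{j\ge1}\epsilon_i^{(j)},\qquad\epsilon_i^{(j)}=T_j\sum_z\zeta_{j,z}1\{i\in z+S_j\},\qquad T_j=\frac{C_0hH}k,$$
where $C_0=3(11d)^d+2$. Call the slab $z+S_j$ *active* if $\zeta_{j,z}\ne0$. The expected number of active slabs of stage $j$ that cover a given point is
$$w_j=jkH^{d-1}/N^d\le Cjkh^{d-1}/N.$$
This tends to zero as $N_j\to\infty$. We may thus require $w_j\le2^{-j}N_{j-1}^{-d}$, where $N_0=1$.

**Step 2: moments and mixing.** A binomial variable with mean $w\le1$ has $s$-th moment at most $\sum_{t\ge1}t^sw^t/t!\le C_sw$. By (4.9),
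$$E|\epsilon_0^{(j)}|^s\le Cw_jT_j^s\le Cj\,h^{2s+d-1}N^{s-1}k^{1-s}\le Cj2^{-j}.$$
The series defining $\epsilon_i$ therefore converges in $L^s$. The field is centred and stationary.

Consider the orthants $\{i\le z'-\mathbf k\}$ and $\{i\ge z'\}$. A slab of stage $j$ that meets both must have $k_j>|\mathbf k|_1$, and by order-convexity it contains $z'$. In the second orthant, replace the variables $\zeta$ of all such slabs by independent copies. This produces a copy of the field on that orthant which is independent of the field on the first. It differs from the original only if one of the replaced variables, or its copy, is non-zero. Hence
$$\beta_{\mathbf k}\le2\sum_{j:\,k_j>|\mathbf k|_1}w_j.$$
In case (a), the sum is empty for $\mathbf k\ne0$. In case (b), $w_j\le2^{-j}\exp(-k_j)$ when $N_j$ is large, since $d\ge2$. In case (c), $w_j\le Cj2^{-j}k_j^{-\alpha}$. These give the stated mixing bounds.

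**Step 3: the estimation error.** At stage $j$, consider four events.

1. Some central $z$ has $\zeta_{j,z}=1$. This fails with probability at most $\exp(-cj)$. Let $z$ be the first such point in a fixed ordering.
2. No other active slab of stage $j$ meets $B_z$. A union bound over pairs shows that this fails with probability at most $Cj^2h^d$.
3. No active slab of a later stage meets $G$. This fails with probability at most $N_j^d\sum_{j'>j}w_{j'}\le2^{-j}$.
4. The field $\epsilon'=\sum_{j'<j}\epsilon^{(j')}$ satisfies $|\epsilon'(A)|\le hH^d$ for every order-convex $A\subset B_z$.

For the fourth event, note that $\epsilon'$ is bounded, centred, finitely dependent and independent of $z$. Split each row of $B_z$ into finitely many independent subsequences and apply Doob's inequality. The expected maximal absolute segment sum in that row is then at most $C_j\sqrt H$, where $C_j$ depends only on the earlier stages. Summing over rows, the fourth event fails with probability at most $CC_j/(h\sqrt H)$. This tends to zero as $N_j\to\infty$, because $p<d+2$.

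We can therefore choose the $N_j$ so that all failure probabilities are summable. When the four events occur, every order-convex $A$ with $z+S_j\subset A\subset B_z$ satisfies
$$\epsilon(A)\ge T_j|S_j|-hH^d=(C_0-1)hH^d>3h(11dH)^d\ge3h|A|.$$
By Lemma 4.4, almost surely $\Delta_{N_j}(K_0)>2^{-j}r_{N_j}\ge2^j\eta_{N_j}r_{N_j}$ for all large $j$. □

#### 4.3.2. Proof of Part (ii)

Let $\epsilon_i=\xi_{\Sigma(i)}$, where the $\xi_t$ are independent standard normal variables. Then $\beta_{\mathbf k}=0$ for $\mathbf k\neq0$. Take $h=\frac1{10}(\log N/N)^{1/3}$ and $k=H=\lceil hN\rceil$. For central $z$, let $F_z$ be the event
$$\max_{g\le4H}\Big|\sum_{0\le t<g}(\xi_{\Sigma(z)+t}-4h)\Big|\le4\sqrt H.$$
Translating a symmetric set by a vector $a$ multiplies its standard Gaussian measure by at least $\exp(-|a|_2^2/2)$. Together with Kolmogorov's inequality, this gives $P(F_z)\ge\frac34\exp(-32h^2H)\ge N^{-0.1}$ for large $N$.

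There are at least $N^{0.3}$ central points whose values of $\Sigma$ differ by at least $4H$. The corresponding events are independent. So, almost surely, some $F_z$ occurs for every large $N$. On $F_z$, summing over rows shows that any order-convex $A$ satisfying the inclusions of Lemma 4.4 has
$$\epsilon(A)\ge4h|A|-8\sqrt H\,(11dH)^{d-1}>3h|A|,$$
because $|A|\ge H^d$ and $h\sqrt H\to\infty$. Hence $\Delta_N(K_0)>h$. □

#### 4.3.3. Proof of Part (iii)

If the data depend only on the first two indices, so does the fit. It therefore suffices to treat $d=2$.

**Step 1: construction.** For each sufficiently large $N=8^j$, put
$$J=\Big\lfloor\frac{\log N}{10}\Big\rfloor,\qquad\ell=\Big\lfloor\Big(\frac{N^2}{\log N}\Big)^{1/3}\Big\rfloor,\qquad H=J\ell,\qquad W_k=6^{k+1}H.$$
Note that $W_{J-1}=o(N)$. Let $a$ range over the multiples of $H$ in $[N/2,2N/3]$. Take independent standard normal variables $\xi_{N,a,g}$, $0\le g<\ell$, and set
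$$\epsilon_{(i_1,\,a+k\ell+g)}=\xi_{N,a,g}\qquad\text{for }0\le k<J,\quad a-W_k\le i_1<a-W_k/3.$$
These sites lie in $(N/4,3N/4)^2$, so different values of $N$ use different sites. All other errors are zero.

In layer $k$, we have $W_k/3<i_2-i_1<W_k+H$. These intervals are disjoint for different $k$. Thus each $\xi_{N,a,g}$ occurs at most once on any diagonal, and the errors on each diagonal are independent.

**Step 2: a favourable value of $a$.** Put $\lambda=2H/(N-1)$ and $Z_g=\sum_{g'<g}\xi_{N,a,g'}$. Since $4\lambda^2\ell\le(0.16+o(1))\log N$, we have $P(Z_\ell\ge2\lambda\ell)\ge N^{-0.1}$. There are at least $N^{0.3}$ values of $a$. Almost surely, for all large $j$, one of them satisfies $Z_\ell\ge2\lambda\ell$. Fix it.

Let $g_0$ minimize $Z_g-\lambda g$ over $0\le g\le\ell$. Then $g_0<\ell$ and $Z_{g_0}\le\lambda g_0$. Together with minimality, this gives
$$Z_{\min(g_0+g,\ell)}-Z_{g_0}\ge\lambda g,\qquad0\le g\le\ell.\tag{4.10}$$

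**Step 3: propagation through the layers.** Put
$$t=f_{(a,a)}+\frac H{N-1}-\Delta_N(K_0).$$
Then $v\ge t$ at $(a+H,a)$ and at $(a-W_{J-1},a+H)$. We show by downward induction on $k<J$ that $v\ge t$ at $z_k=(a-W_k,\ a+k\ell+g_0)$.

Let $A=\{i\ge z_k:v_i<t\}$. Both coordinates are less than $a+H$ on $A$. The columns of $A$ start in the row of $z_k$, and their heights are non-increasing from left to right. These heights are at most $\ell$: this is immediate for $k=J-1$, and follows from $v_{z_{k+1}}\ge t$ otherwise.

Of the $W_k+H$ possible columns, the first $2W_k/3$ contain at least half of $A$. By (4.10), the errors in each of them sum to at least $\lambda$ times its height. The errors on the rest of $A$ vanish. Hence $\epsilon(A)\ge\lambda|A|/2$. Since $f\ge f_{(a,a)}$ on $A$, we obtain $\sum_Ay_i\ge t|A|$. If $A$ were non-empty, Lemma 4.1 would give $\sum_Ay_i\le|A|\max_Av<t|A|$. So $A$ is empty, which completes the induction.

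In particular, $v_{(a,a+g_0)}\ge t$, while $f_{(a,a+g_0)}\le f_{(a,a)}+\ell/(N-1)$. It follows that
$$2\Delta_N(K_0)\ge\frac{H-\ell}{N-1}\sim\frac1{10}\Big(\frac{\log^2N}N\Big)^{1/3}.\qquad\square$$

### 4.4. Proof of Theorem 2.5

#### 4.4.1. Proof of Part (i)

Subtracting $\mu$ from all errors subtracts it from $v$, so assume $\mu=0$. We use the multiparameter ergodic theorems [9, Chapter 6]. The averages of a stationary integrable field over $\prod_l[1,n_l]$ converge almost surely to its conditional mean given $\mathcal I$, as the sides tend to infinity with bounded ratios. Under an $L\log^{d-1}L$ moment, the ratios need not be bounded.

We combine this with a standard approximation of upper and lower sets by boxes (cf. [8]). Divide $G$ into $k^d$ boxes $B$, using the cut points $\lfloor tn_l/k\rfloor$, $0\le t\le k$. By inclusion-exclusion, almost surely,
$$n^{-1}\epsilon(B)\to0,\qquad n^{-1}\sum_B|\epsilon_i|\to k^{-d}E(|\epsilon_0|\mid\mathcal I).$$
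An upper or lower set splits at most one box in each diagonal chain of boxes, and there are at most $dk^{d-1}$ chains. Hence
$$\limsup\ n^{-1}\max_{U,L}|\epsilon(U\cap L)|\le\frac{2d}k\,E(|\epsilon_0|\mid\mathcal I).$$
Since $k$ is arbitrary, the left side is zero.

Fix $h>0$ and let $z_l=\lfloor h(n_l-1)\rfloor$. If $i,i+z\in G$, then $A(0;u_{i+z},v_i)$ contains $[i,i+z]$, which has at least $(h/2)^dn$ points. Lemmas 4.2 and 4.5 give $v_i-u_i\le d\,\omega(h)+o(1)$, uniformly in such $i$. Reflect, apply (4.1), and let $h\to0$. None of these steps uses the upper bound on $n_l$ in (2.1). □

#### 4.4.2. Proof of Part (ii)

Choose $\eta\in(0,1/6)$ with $(1-3\eta)(p-1)-2\eta>1$. Put $\pi(i)=\prod_{l\ge2}(n_l+1-i_l)$. This quantity is constant on rows.

**Step 1: sums over rows.** We claim that almost surely, for all large $N$ and all powers of two $\bar\pi\in[1,2(\Lambda N)^{d-1}]$,
$$\sum_{\text{rows }B\text{ of }G:\ \pi\le\bar\pi}M(B)\le\bar\pi N^{1-2\eta}.\tag{4.11}$$
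The number of rows in this sum is at most $\sum_{\text{rows}}\bar\pi/\pi\le C\bar\pi\log^{d-1}N$. Apply Lemma 4.6 with $b=N^{1-3\eta}$ and a large constant $\rho$. Since $V$ is bounded and $\Psi(b)\le Cb^{1-p}$, we get $E(M(B)-20\rho b)_+\le CNb^{1-p}$.

The terms $20\rho b$ contribute $o(\bar\pi N^{1-2\eta})$ in total. By Markov's inequality, (4.11) fails for some $\bar\pi$ with probability at most $CN^{2\eta-(1-3\eta)(p-1)}\log^dN$. This is summable in $N$, which proves the claim.

**Step 2: choice of a level set.** Let $J=\lceil d/\eta\rceil$, fix a small $h>0$, and put $H=\lfloor h(N-1)\rfloor$. Suppose that $i,i+JHe_1\in G$. For $0\le k\le J$, define
$$s_k=u_{i+JHe_1}+(J-k)d\,\omega(h),\qquad A_k=A(kHe_1;s_k,v_i),\qquad\pi_k=\max_{A_k}\pi.$$
We have $i\in A_J$. If $i'\in A_{k+1}$, Lemma 4.5 shows that $G\cap[i',i'+H\mathbf 1]\subset A_k$. This box has $H+1$ points in direction $e_1$, and hence at least $c_hN\pi(i')$ points in total. Therefore
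$$|A_k|\ge c_hN\pi_{k+1}.$$

Since $1\le\pi_J\le\dots\le\pi_0<N^d$ for large $N$, some $k<J$ satisfies $\pi_k\le N^\eta\pi_{k+1}$. For this $k$, (4.11) gives
$$\epsilon(A_k)\le2\pi_kN^{1-2\eta}\le C_hN^{-\eta}|A_k|.$$
By Lemmas 4.2 and 4.5,
$$v_i-u_i\le(Jd+d+1)\,\omega(Jh)+C_hN^{-\eta}.$$

The same argument applies in each coordinate direction, and after reflection. If $K$ is compact and contains neither $\mathbf 0$ nor $\mathbf 1$, there is $c_K>0$ such that every $x\in K$ has a coordinate at most $1-c_K$ and a coordinate at least $c_K$. For $Jh<c_K/2$ and large $N$, both terms in the maximum in (4.1) are therefore controlled. Let $N\to\infty$ and then $h\to0$. □

### 4.5. Other Auxiliary Results

Continuity of $m^*$ is due to Schmid [13]. We need the following quantitative form.

**Lemma 4.5.** *For $i,i'\in G$, we have $|u_i-u_{i'}|\le d\,\omega(|x_i-x_{i'}|_\infty)$. Moreover, $m^*$ has a version with modulus of continuity at most $d\,\omega$, and $|u_i-m^*(x_i)|\le\omega(1/N)$.*

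*Proof.* Fix $l$. Suppose that
$$u_{i+ke_l}-u_i-\omega(k/(n_l-1))$$
has a positive maximum over $k\ge0$ and $i,i+ke_l\in G$. Take the least $k$ at which this maximum is attained, and let $F$ be the set of corresponding $i$. By minimality of $k$, for $i\in F$,
$$u_i<u_{i+e_l},\qquad u_{i+(k-1)e_l}<u_{i+ke_l}.$$
If $i\in F$, $i'\ge i$ and $u_{i'}=u_i$, then $i'_l=i_l$. Hence $i'+ke_l\in G$, and monotonicity gives $i'\in F$. It follows that $u+\eta1_F$ is non-decreasing for small $\eta>0$. By the symmetric argument, so is $u-\eta1_{F+ke_l}$. Optimality of $u$ yields
$$\sum_F(u_{i+ke_l}-u_i)\le\sum_F(f_{i+ke_l}-f_i)\le|F|\,\omega(k/(n_l-1)),$$
a contradiction. Changing one coordinate at a time proves the first assertion.

Divide the cube into the congruent cells $C_i=\prod_l[(i_l-1)/n_l,\ i_l/n_l]$, and note that $x_i\in C_i$. The projection of the step function with values $f_i$ is the step function with values $u_i$ [13, Theorem 3.2]. The projection is also a contraction in $L^\infty$ [13, Proposition 2.6]. Thus $|m^*-u_i|\le\omega(1/N)$ almost everywhere on $C_i$. Letting $N\to\infty$ and using the first assertion gives the required version of $m^*$. For this version, the bound holds everywhere on $C_i$. □

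The last lemma is an integrated form of Rio's Fuk–Nagaev inequality [11, Theorem 6.2], and its proof follows his truncation and blocking method. We include the proof because infinite variances must be allowed. It uses three standard facts.

- **Berbee's coupling** ([2], [11, Chapter 5]). Suppose that the β-coefficient between each $Y_j$ and its predecessors is at most $w$. On an enlarged probability space, there are independent $Y_j^*$, each distributed as $Y_j$, with $P(Y_j\ne Y_j^*)\le w$.
- **Rio's covariance inequality** [11, Chapter 1]. If the tail quantile functions of $|X|$ and $|X'|$ are bounded by $Q_0\in L^2$, then $|\operatorname{Cov}(X,X')|\le2\int_0^{\beta(\sigma(X),\sigma(X'))}Q_0^2$.
- **Bennett's maximal inequality.** For independent centred variables bounded in absolute value by $b_0$, with total variance at most $V_0$, the maximal absolute partial sum exceeds $x$ with probability at most $2(1+b_0x/V_0)^{-x/(2b_0)}$.

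**Lemma 4.6.** *Let $B$ be a segment of $\ell$ points in a direction in which $\mathrm R(p,q)$ holds, and let $\Psi$ and $V$ be as in Section 4.2.3. For $b>0$ and $\rho\ge1$,*
$$E\big(M(B)-20\rho b\big)_+\le8\ell\,\Psi(b)+16\ell b\Big(1+\frac{\rho b^2}{\ell V(b)}\Big)^{-\rho}.$$

*Proof.* We may assume that $Q$ is not identically zero. Write $X_1,\dots,X_\ell$ for the errors on $B$, and let $w_0$ be the Lebesgue measure of $\{R>b\}$. If $w_0=1$, the bound $EM(B)\le\ell\int Q=\ell\Psi(b)$ suffices.

Otherwise, take $w\in(w_0,1)$ and put $T=Q(w)$ and $k=\beta^{-1}(w)$, so that $kT\le b$. Clip $X_t$ to $[-T,T]$ and centre the result to obtain $X_t'$. Then
$$|X_t'|\le2T,\qquad E|X_t-X_t'|\le2\int_0^w(Q-T).$$
Let $Y_j$, $1\le j\le\lfloor\ell/k\rfloor$, be the sums of the $X_t'$ over consecutive groups of $k$ terms. They satisfy $|Y_j|\le2b$. By the covariance inequality,
$$\operatorname{Var}Y_j\le4k\sum_{t=0}^{k-1}\int_0^{\beta(t)}\min(Q,T)^2=4k\int_0^1\min(\beta^{-1},k)\min(Q,T)^2\le4kV(b).$$

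Apply Berbee's coupling separately to the odd and the even groups. Let $Z$ be the sum of the maximal absolute partial sums of the two resulting independent sequences. An incomplete group contributes at most $2b$, so
$$\max_{t\le\ell}|X_1+\dots+X_t|\le2b+Z+W,\qquad W=\sum_t|X_t-X_t'|+\sum_j|Y_j-Y_j^*|.$$
Here
$$EW\le2\ell\int_0^w(Q-T)+4\ell Tw\le4\ell\int_0^wQ.$$
Also $Z\le2\ell b$. Bennett's inequality, with $b_0=2b$, $V_0=4\ell V(b)$ and $x=4\rho b$, gives
$$P(Z>8\rho b)\le4\Big(1+\frac{\rho b^2}{\ell V(b)}\Big)^{-\rho}.$$
Since $M(B)$ is at most twice the maximal absolute partial sum,
$$(M(B)-20\rho b)_+\le2W+4\ell b\,1\{Z>8\rho b\}.$$
Take expectations and let $w\downarrow w_0$. □

## BIBLIOGRAPHY

1. P. Bagchi and S. S. Dhar, *Characterization of the least squares estimator: mis-specified multivariate isotonic regression model with dependent errors*, Theory Probab. Math. Statist., DOI 10.1090/tpms/1210.
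2. H. C. P. Berbee, *Random walks with stationary increments and renewal theory*, Mathematical Centre Tracts 112, Amsterdam, 1979.
3. S. Chatterjee, A. Guntuboyina, and B. Sen, *On matrix estimation under monotonicity constraints*, Bernoulli **24** (2018), 1072–1100.
4. N. Christopeit and G. Tosstorff, *Strong consistency of least-squares estimators in the monotone regression model with stochastic regressors*, Ann. Statist. **15** (1987), 568–586.
5. H. Deng and C.-H. Zhang, *Isotonic regression in multi-dimensional spaces and graphs*, arXiv:1812.08944.
6. K. Fokianos, A. Leucht, and M. H. Neumann, *On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations*, arXiv:1710.04813.
7. Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth, *Isotonic regression in general dimensions*, Ann. Statist. **47** (2019), 2440–2471.
8. D. L. Hanson, G. Pledger, and F. T. Wright, *On consistency in monotonic regression*, Ann. Statist. **1** (1973), 401–421.
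9. U. Krengel, *Ergodic theorems*, de Gruyter, 1985.
10. J. Peng, *Sup-norm convergence rates of nonparametric least squares estimators via local perturbations*, arXiv:2612.09358.
11. E. Rio, *Asymptotic theory of weakly dependent random processes*, Springer, 2017.
12. T. Robertson, F. T. Wright, and R. L. Dykstra, *Order restricted statistical inference*, Wiley, 1988.
13. J. Schmid, *Approximation, characterization, and continuity of multivariate monotonic regression functions*, arXiv:2009.02317.
14. J. Wu, M. C. Meyer, and J. D. Opsomer, *Penalized isotonic regression*, J. Statist. Plann. Inference **161** (2015), 12–24.
15. F. Yang and R. F. Barber, *Contraction and uniform convergence of isotonic regression*, Electron. J. Statist. **13** (2019), 646–677.
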